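# The Exact Topological Capacity of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a classifier need in order to produce given Betti numbers? Yang, Sang and Cremers bounded the Betti numbers of the class regions of a ReLU network with $N$ neurons by about $3^N$, and asked for tighter bounds and for lower bounds. We determine the exact maximum for networks in which skip connections are allowed. For every $N$ and every input dimension $d$, the largest total Betti number of a regular decision boundary is

$$1+\max_{0\le 2k<\min(N,d)}\ \sum_{j=0}^{N-2k-1}\binom{j+k}{k}2^j .$$

In high dimension this is of order $(1+\sqrt2)^N/\sqrt N$. It is exponentially smaller than the earlier bound and exponentially larger than the number of linear regions. We also determine the maximum of each individual Betti number up to one neuron, and show that the optimal base becomes $3$ when the number of classes is unrestricted.

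## 1 Introduction

Choosing the size of a neural network requires knowing what networks of each size can express. Bianchini and Scarselli [2] proposed to measure this by the Betti numbers of the decision regions, which count their components and holes. Experiments suggest that these numbers help predict which architectures can fit a data set [3], and that trained networks reduce them layer by layer [4].

Yang, Sang and Cremers [1] turned this into a selection rule: bound the Betti numbers that a network can produce, and discard every size whose bound is below the Betti numbers of the data. The rule gives the correct threshold only when the bound is attained. To our knowledge, even the exponential growth rate of the true maximum was unknown.

For real plane curves of a given degree, the corresponding extremal problem is solved by Harnack's theorem. This paper solves it for ReLU networks with a given number of neurons.

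### 1.1 Our Contribution

a) We find the exact maximum of the total Betti number of a regular decision boundary, for every number of neurons and every input dimension (Theorem 1).

b) We find the maximum of each Betti number $b_k$ up to one neuron, and exactly when $d\ge 2k+1$ and $N\ge 6k$ (Theorem 2).

c) We find the exact maximum of each Betti number of a class region when the numbers of classes and inputs are unrestricted (Theorem 3).

d) We deduce the size threshold sought in [1] to within one neuron (Corollary 1). We also show that depth increases capacity exponentially in high dimension, where region counts show no benefit from depth (Theorem 4).

The upper bounds cover all feedforward ReLU networks, including the multilayer perceptrons of [1]. The networks that attain them use skip connections.

## 2 Background

### 2.1 Networks and Decision Boundaries

A *network with $N$ neurons* on $\mathbb R^d$ computes

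$$a_i(x)=\langle w_i,x\rangle+\theta_i+\sum_{j<i}w_{ij}\,\mathrm{ReLU}(a_j(x)),\qquad i\in[N]=\{1,\dots,N\}.$$

Its outputs are affine functions of $x$ and of the values $\mathrm{ReLU}(a_i)$. Dense, convolutional and residual layers are special cases. A leaky ReLU, an absolute value, or a maximum of two numbers costs one neuron.

For $\varepsilon\in\{\pm1\}^N$, let $R_\varepsilon=\{x:\varepsilon_ia_i(x)\ge0\text{ for all }i\}$. By induction on $i$, this *activation region* is a convex polyhedron on which all $a_i$ and all outputs are affine. A *face* is a nonempty intersection of activation regions.

A binary classifier has one output $f$. Its class regions are $X^\pm=\{\pm f\ge0\}$ and its decision boundary is $Z=\{f=0\}$. We call $Z$ *regular* if $0$ is neither the maximum nor the minimum of $f$ on any face. This excludes only finitely many values of the output bias.

Homology has rational coefficients. We write $b_k$ for Betti numbers, $\tilde b_k$ for reduced ones, and $b=\sum_kb_k$. The Mayer–Vietoris sequence gives

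$$b_k(X^+)+b_k(X^-)=b_k(Z)+\delta_{k0}.\tag{1}$$

For small $\delta>0$, consider the inclusions

$$\{f\ge\delta\}\subset\{f>0\}\subset\{f\ge0\}\subset\{f\ge-\delta\}.\tag{2}$$

The first two sets meet the same faces, and so do the last two. By the nerve theorem, the outer inclusions are homology isomorphisms. The middle one is also an isomorphism when $Z$ is regular. Bounds for regular boundaries therefore give bounds for all open or closed class regions.

### 2.2 Polyhedra and Mirrored Spaces

Let $P$ be a convex polyhedron with affine functions $\ell_1,\dots,\ell_N$ that are nonnegative on it, called its *walls*. Its *mirrored space* consists of $2^N$ copies of $P$ glued along the walls:

$$M(P)=\{(x,a)\in P\times\mathbb R^N: |a_i|=\ell_i(x)\text{ for all }i\}.$$

The *nerve* $K$ of a nonempty $P$ is the simplicial complex of index sets whose walls have a common zero in $P$. For $T\subset[N]$, let $K_T$ be the induced subcomplex and let $P^T=\bigcup_{i\in T}P\cap\{\ell_i=0\}$. Davis's formula [11] states that

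$$b_k(M(P))=\sum_{T\subset[N]}b_k(P,P^T)=\sum_{T\subset[N]}\tilde b_{k-1}(K_T),\tag{3}$$

where $\tilde b_{-1}(\{\emptyset\})=1$. The first equality comes from splitting the chain complex by the characters of $\{\pm1\}^N$. The second is the nerve theorem.

We call a nonempty $P\subset\mathbb R^n$ *simple* if it is defined by the inequalities $\ell_i\ge0$ and, at each of its points, the vanishing walls have independent gradients. Its *rank* is the dimension of the span of all the gradients. A wall may be positive on all of $P$.

### 2.3 Preliminary Results

For two classes, Theorem 2 of [1] bounds each Betti number by about $3^N$. The same base appears in the bounds of Björner and Lovász for linear decision trees [9].

The known lower bounds come from folding the input space [2, 5, 6] and do not exceed the maximal number $2^N$ of linear regions. The closest work is that of Ergen and Grillo [5], who give upper and lower bounds for each Betti number in terms of the layer widths. Their bounds do not determine the growth rate in $N$. Region counts are studied in [6, 7], and the underlying polyhedral complex in [8].

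Our tools come from polytope theory and commutative algebra. The averaging in Lemma 1 is a cubical analogue of an argument of Bagchi and Datta, which Murai connected to graded Betti numbers [15]. The deformation in Lemma 2 adapts the idea behind the high-genus surfaces of McMullen, Schulz and Wills [12] and the neighborly cubical spheres and polytopes of [13]. Lemma 3 follows the method of Migliore and Nagel [14]. The numbers in Lemma 4 are known from the resolutions of cyclic polytopes [19]. What is new here is the lossless reduction, in both directions, of the extremal problem for networks to one for polyhedra, and the resulting capacities.

## 3 Homological Structure of ReLU Networks

### 3.1 Polyhedral Structure of the Decision Boundary

Two lemmas carry out the reduction. All proofs are in the appendix. The first lemma says that a set defined by a network is no more complex than the average mirrored space of its own linear pieces.

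**Lemma 1.** *Let $F$ be the output map of a network with $N$ neurons, let $C$ be a closed convex polyhedron, and let $X=F^{-1}(C)$. Give $P_\varepsilon=X\cap R_\varepsilon$ the walls $\varepsilon_ia_i$. Then, for every $k$,*

$$b_k(X)\le 2^{-N}\sum_{\varepsilon}b_k(M(P_\varepsilon)).$$

The second says that mirrored spaces are themselves decision boundaries, at a cost of one neuron per wall.

**Lemma 2.** *Let $Q\subset\mathbb R^m$ be a simple polytope with walls $\ell_0,\dots,\ell_N$, where $N>m$. Give $Q^\circ=Q\setminus\{\ell_0=0\}$ the walls $\ell_1,\dots,\ell_N$. Some network with $N$ neurons on $\mathbb R^{m+1}$ has a regular decision boundary homeomorphic to $M(Q^\circ)$. It can be taken to be a composition of $N$ blocks $x\mapsto x+v\,\mathrm{ReLU}(\langle w,x\rangle+\theta)$, followed by an affine output.*

These are the residual networks with one neuron per block studied in [10]. The set $Q^\circ$ is projectively equivalent to a polyhedron, so (3) applies to it.

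### 3.2 Betti Numbers of the Neural Architectures

For integers $c,k\ge0$, put

$$E(c,k)=\sum_{j=0}^{c-1}\binom{j+k}{k}2^j,\qquad e(c,k)=E(c,k)+\delta_{k0}.$$

By the two lemmas, it remains to maximize (3) over simple polyhedra. Hochster's formula identifies (3) with a sum of graded Betti numbers of a Stanley–Reisner ring. The hard Lefschetz theorem bounds this sum, and the duals of cyclic polytopes attain the bound. This gives the main result.

**Theorem 1.** *For all $N,d\ge1$, the maximum of $b(Z)$ over the regular decision boundaries of networks with $N$ neurons on $\mathbb R^d$ is*

$$\operatorname{cap}(N,d)=1+\max_{0\le 2k<\min(N,d)}E(N-2k,k).$$

*Moreover, $\max_d\operatorname{cap}(N,d)=\Theta\big((1+\sqrt2)^N/\sqrt N\big)$.*

For individual Betti numbers, define

$$U_k(N,d)=\max\{e(N-k-j,j):\ 0\le j\le k,\ \ k+j\le\min(N,d-1)\},$$

with value $0$ if no $j$ qualifies.

**Theorem 2.** *Let $B_k(N,d)$ be the maximum of $b_k(Z)$ over the same boundaries. Then*

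$$U_k(N-1,d)\le B_k(N,d)\le U_k(N,d).$$

*If $d\ge2k+1$ and $N\ge6k$, then $B_k(N,d)=e(N-2k,k)$. For fixed $k<d$, we have $B_k(N,d)=\Theta(2^NN^{\min(k,d-1-k)})$.*

With $n$ outputs, the region of class $p$ is $\{F_p\ge F_q\text{ for all }q\}$. The minimum of the $n-1$ differences costs $n-2$ neurons, so the base remains $1+\sqrt2$ when $n=o(N)$. With more classes the answer changes.

**Theorem 3.** *Let $0\le k<N$. Over all networks with $N$ neurons and any numbers of inputs and classes, the maximum of $b_k$ of a class region is $e(N-k,k)$. It is attained with $2N+2$ classes. The largest of these maxima is $\Theta(3^N/\sqrt N)$.*

## 4 Homological Architecture Selection

### 4.1 Expressive Ability

**Corollary 1.** *Let $B\ge2$, and let $N^*$ be the least $N$ with $\operatorname{cap}(N,d)\ge B$. The least number of neurons with which a binary classifier on $\mathbb R^d$ can have a class region of total Betti number at least $B$ is $N^*$ or $N^*+1$.*

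Thus no selection rule that uses only $d$ and a lower bound on the total Betti number can improve this threshold by more than one neuron. A particular data set may of course need a larger network. The table gives some values of the formula.

| $N$ | linear regions $2^N$ | $\max_d\operatorname{cap}(N,d)$ | $3^N$ |
|---|---|---|---|
| 6 | 64 | 64 | 729 |
| 7 | 128 | 130 | 2,187 |
| 10 | 1,024 | 1,794 | 59,049 |
| 20 | 1,048,576 | 7,929,856 | 3,486,784,401 |

### 4.2 Interpretation of the Bounds

The bounds apply at every layer. Regard the coordinates of a hidden layer as free inputs, and let $N$ count the neurons that follow.

They can also take the layer widths into account. Suppose that no network of a given architecture realizes more than $R$ sign vectors with all $a_i(x)\neq0$. The proofs then give

$$b(Z)\le \frac R{2^N}\operatorname{cap}(N,d),\qquad b_k(Z)\le\frac R{2^N}\,U_k(N,d).\tag{4}$$

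When $d\ge N$, one hidden layer already produces all $2^N$ regions, so region counts give no advantage to depth [7]. Betti numbers do.

**Theorem 4.** *In every input dimension, a regular boundary of a network with one hidden layer of $N$ neurons satisfies $b(Z)\le(N+1)\binom N{\lfloor N/2\rfloor}$. With at most $N$ neurons, arranged in $O(\log N)$ layers of decreasing width, one can achieve $b(Z)\ge(1+\sqrt2)^{N-O(\log^2N)}$.*

## 5 Conclusion and Future Work

We have determined the topological capacity of ReLU networks as a function of their size and input dimension. In high dimension, each neuron asymptotically multiplies it by $1+\sqrt2$ for two classes, and by $3$ when the number of classes is unrestricted.

Two cases remain open. For perceptrons without skip connections our upper bounds hold, but we do not know the optimal base. For the polynomial activations also treated in [1], the pieces are no longer convex and Lemma 1 does not apply.

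## A Appendix

### A.1 Proof of Lemma 1

Fix $\eta\in\{\pm1\}^N$ and put $T(\varepsilon)=\{i:\varepsilon_i\ne\eta_i\}$. Build $X$ by adding the pieces $P_\varepsilon$ in order of nondecreasing $|T(\varepsilon)|$. We claim that $P_\varepsilon$ meets the union of the earlier pieces exactly in $P_\varepsilon^{T(\varepsilon)}$.

Suppose that $x\in P_\varepsilon\cap P_{\varepsilon'}$ with $\varepsilon'$ earlier. There is an index $i\in T(\varepsilon)\setminus T(\varepsilon')$. The two sign vectors differ at $i$, so $a_i(x)=0$. Conversely, suppose that $x\in P_\varepsilon$ and $a_i(x)=0$ for some $i\in T(\varepsilon)$. Flipping $\varepsilon_i$ gives an earlier piece containing $x$. This proves the claim.

Excision and the exact sequence of a pair now give

$$b_k(X)\le\sum_\varepsilon b_k\big(P_\varepsilon,P_\varepsilon^{T(\varepsilon)}\big).$$

Average over $\eta$. For each fixed $\varepsilon$, the set $T(\varepsilon)$ runs once through all subsets of $[N]$, so (3) finishes the proof. ∎

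### A.2 Proof of Lemma 2

**Equations for the polytope.** Homogenize $\ell_0,\dots,\ell_N$ to linear forms on $\mathbb R^{m+1}$, and let $L\subset\mathbb R^{N+1}$ be the image of the resulting map. Then $L\cap\mathbb R_{\ge0}^{N+1}$ is the cone over $Q$.

Since $Q$ is simple, $L$ is transverse to every face of the orthant away from the origin. By compactness, every subspace sufficiently close to $L$ cuts the orthant in a cone with the same faces, labelled by the coordinates that vanish on them. Such a perturbation does not change the homeomorphism type of $M(Q^\circ)$. We may therefore assume that any $m+1$ coordinates are independent on $L$.

For $1\le i\le N-m$, the coordinates $t_0,t_i,\dots,t_{i+m}$ then satisfy on $L$ a relation

$$\lambda_i(t)=c_it_0+\sum_{j=i}^{i+m}c_{ij}t_j=0$$

with all coefficients nonzero. These relations are independent, so they define $L$.

**The network.** For small $\gamma>0$ and small $\tau$, set

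$$\begin{aligned}
a_j&=x_j &&(1\le j\le m+1),\\
a_{i+m+1}&=\gamma^{-1}\lambda_i(1,|a_1|,\dots,|a_N|) &&(1\le i<N-m),\\
f&=\lambda_{N-m}(1,|a_1|,\dots,|a_N|)-\tau .
\end{aligned}$$

The form $\lambda_i$ involves no index above $i+m$, and $|a|=2\,\mathrm{ReLU}(a)-a$. So this is a feedforward network with $N$ neurons. Choose $\tau$ so that its boundary $Z$ is regular.

**The boundary.** The map $x\mapsto(a_1,\dots,a_N)$ identifies $Z$ with the slice $a_0=1$ of the cone

$$a_0\ge0,\qquad \lambda_i(a_0,|a|)=\gamma\,a_{i+m+1}\ \ (i<N-m),\qquad\lambda_{N-m}(a_0,|a|)=\tau a_0 .\tag{5}$$

In each orthant, use the coordinates $t=(a_0,|a_1|,\dots,|a_N|)$. The equations in (5) become linear, and their solution space tends to $L$ as $(\gamma,\tau)\to0$.

For small parameters, the slice $a_0+\sum|a_i|=1$ of (5) is therefore a polytopal complex. Its cells are indexed by the sign vectors in $\{0,+\}\times\{0,+,-\}^N$ whose zero set belongs to the nerve of $Q$. The space obtained by mirroring $Q$ in $\ell_1,\dots,\ell_N$ has the same face poset. Barycentric subdivision gives a homeomorphism that matches corresponding cells. Removing the subcomplexes $a_0=0$ and $\ell_0=0$ gives $Z\cong M(Q^\circ)$.

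**Residual form.** Call the replacement of one coordinate by its absolute value a *fold*. A fold is a block of the stated form. Put $s_i=(|a_i|,\dots,|a_{i+m}|)$. Then $s_1$ arises from $x$ by $m+1$ folds. Since $c_{ii}\neq0$, the vector $s_{i+1}$ arises from $s_i$ by an invertible affine map and one fold. Finally, $f$ is affine in $s_{N-m}$. Move all the affine maps to the end. This replaces each fold by an affine conjugate, which is again a block of the stated form. ∎

### A.3 Related Results

For a graded module $A$ over a polynomial ring over $\mathbb Q$, write

$$s_k(A)=\sum_i\dim\operatorname{Tor}_i(A,\mathbb Q)_{i+k}.$$

These numbers are computed by the Koszul complex on the variables. They are unchanged when the ring and the module are both divided by a regular sequence of linear forms. We use the following standard results.

**(R1) Hochster's formula** [17]. The Stanley–Reisner ring of a complex $K$ satisfies $s_k(\mathbb Q[K])=\sum_T\tilde b_{k-1}(K_T)$. The ground set may contain indices that are not vertices of $K$.

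**(R2) Simplicial polytopes** [16, 18]. Let $K$ be the boundary complex of a simplicial $m$-polytope, with $m\ge1$. Then $\mathbb Q[K]$ has a regular sequence of $m$ linear forms whose quotient $A=A_0\oplus\dots\oplus A_m$ has two properties:

- Multiplication $A_j\times A_{m-j}\to A_m\cong\mathbb Q$ is a perfect pairing.
- For some $\omega\in A_1$, multiplication by $\omega$ maps $A_{j-1}$ onto $A_j$ whenever $j>m/2$.

Deleting a vertex from $K$ leaves a shellable $(m-1)$-ball. For the sphere and for this ball, the Stanley–Reisner ring is Cohen–Macaulay. Its quotient by a linear system of parameters has dimension equal to the number of facets.

**(R3) Stable ideals** [17]. For a proper homogeneous ideal $I\subset S=\mathbb Q[x_1,\dots,x_c]$, the generic initial ideal $J$ is a stable monomial ideal with the same Hilbert function, and $s_k(S/I)\le s_k(S/J)$. The Eliahou–Kervaire resolution gives

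$$s_k(S/J)=\delta_{k0}+\sum_u2^{\max(u)-1}.$$

Here $u$ ranges over the minimal generators of degree $k+1$, and $\max(u)$ is the largest index of a variable dividing $u$.

**(R4) Cyclic polytopes** [18]. Let $k\ge1$ and $c\ge0$. In the cyclic $2k$-polytope with $c+2k+1$ vertices, every set of at most $k$ vertices is a face. Let $\varphi_i$ count the faces of its boundary complex with $i$ vertices. Then

$$\sum_i\varphi_i(t-1)^{2k-i}=\sum_ih_it^{2k-i},\qquad h_i=h_{2k-i}=\binom{c+i}{i}\quad(0\le i\le k).$$

### A.4 Related Lemmas

The nerve $\bar K$ of a simple $m$-polytope with walls $\ell_0,\dots,\ell_N$ is the boundary complex of the dual simplicial polytope. Alexander duality in this sphere gives

$$\tilde b_{k-1}(\bar K_T)=\tilde b_{m-k-1}(\bar K_{T^c}),\qquad T\subset\{0,\dots,N\}.\tag{6}$$

**Lemma 3.** *Let $P$ be a simple polyhedron of rank $m$ with $N$ walls. Put $c=N-m$, $h=\lfloor m/2\rfloor$ and $\mu_k=b_k(M(P))$. Then:*

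1. *$\mu_k\le e(c,\min(k,m-k))$ for $k\le m$, and $\mu_k=0$ for $k>m$.*
2. *$\sum_k\mu_k\le1+E(c,h)$.*
3. *If $P$ contains no line and has $v$ vertices, then $\sum_k\mu_k\le2^cv$.*

*Proof.* Dividing by the common kernel of the gradients removes a Euclidean factor from $M(P)$, so assume that $P\subset\mathbb R^m$. If $m=0$, then $M(P)$ consists of $2^N$ points and all claims hold. Let $m\ge1$. The vanishing for $k>m$ is clear.

**Passing to a polytope.** Add the wall $\ell_0=\rho-\sum_i\ell_i$, with $\rho$ so large that $\ell_0>0$ at every vertex of $P$. Every nonempty face of $P$ contains a vertex. Hence we obtain a simple polytope whose nerve $\bar K$ restricts on $[N]$ to the nerve $K$ of $P$. Split the sum in (R1) according to whether $0\in T$. By (3) and (6),

$$s_k(\mathbb Q[\bar K])=\mu_k+\mu_{m-k}.$$

**Applying the Lefschetz element.** Take $A$ and $\omega$ from (R2). The algebra $A$ is a quotient of a polynomial ring in $c+1$ variables, which we may choose to be $x_1,\dots,x_c$ and a lift of $\omega$. Regard

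$$B=A/\omega A,\qquad B'=\ker(\omega:A\to A)$$

as modules over $S=\mathbb Q[x_1,\dots,x_c]$.

The Koszul complex of $A$ is the tensor product of the Koszul complex on $x_1,\dots,x_c$ with the two-term complex $A(-1)\xrightarrow{\omega}A$. The latter has homology $B$ in degree $0$ and $B'(-1)$ in degree $1$. The resulting long exact sequence gives $s_k(A)\le s_k(B)+s_k(B')$.

The perfect pairing makes $B'$ the graded dual of $B$, with $B'_j$ dual to $B_{m-j}$. Self-duality of the Koszul complex gives $s_k(B')=s_{m-k}(B)$. Therefore

$$\mu_k+\mu_{m-k}\le s_k(B)+s_{m-k}(B).\tag{7}$$

By (R2), $B_j=0$ for $j>h$. In particular, $s_j(B)=0$ for $j>h$.

**Counting generators.** Write $B=S/I$ and take $J$ from (R3). There are $\binom{j+k}k$ monomials $u$ of degree $k+1$ with $\max(u)=j+1$. Hence $s_k(B)\le e(c,k)$. If $k\neq m-k$, the term with the larger index on the right of (7) vanishes. If $k=m-k$, divide (7) by two. This proves (1).

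Now consider the minimal generators of all degrees with $\max(u)=j+1$. Each has the form $u=w\,x_{j+1}^r$, where $r\ge1$ and $w\notin J$ is a monomial in $x_1,\dots,x_j$. Minimality implies that $w$ determines $u$. Since $J$ contains every monomial of degree above $h$, we have $\deg w\le h$. So there are at most $\binom{j+h}h$ such generators, and

$$\sum_ks_k(B)\le1+E(c,h).$$

Summing (7) over $0\le k\le m$ proves (2).

Finally, $K$ is a sphere or ball as in (R2), with $v$ facets. After division by a linear system of parameters, the Koszul complex of $\mathbb Q[K]$ has total dimension $2^cv$. Its homology has dimension $\sum_k\mu_k$, which proves the last claim. ∎

**Lemma 4.** *Let $k\ge1$ and $n=c+2k$ with $c\ge0$. Let $Q$ be dual to the cyclic $2k$-polytope with $n+1$ vertices, and let $\ell_0,\dots,\ell_n$ be its walls. Then:*

- *$M(Q^\circ)$ has Betti numbers $1$ and $E(c,k)$ in degrees $0$ and $k$.*
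- *$M(Q)$, mirrored in all $n+1$ walls, has Betti numbers $1$, $2E(c,k)$ and $1$ in degrees $0$, $k$ and $2k$.*

*All other Betti numbers vanish.*

*Proof.* Let $T$ be a nonempty proper subset of the vertices. By (R4), both $\bar K_T$ and $\bar K_{T^c}$ have complete $(k-1)$-skeleta, so their reduced homology vanishes below degree $k-1$. By (6), it also vanishes above that degree. Formulas (3) and (6) now give the stated Betti numbers, with some number $\beta$ in place of $E(c,k)$.

To find $\beta$, compute the Euler characteristic of $M(Q)$. A face of codimension $i$ occurs in $2^{n+1-i}$ copies. Using (R4) at $t=-1$,

$$2+2(-1)^k\beta=\sum_i(-1)^i\varphi_i2^{n+1-i}=2^{c+1}\sum_{i=0}^{2k}(-1)^ih_i .$$

By symmetry of the $h_i$, this becomes

$$1+(-1)^k\beta=2^c+\sum_{i=1}^k(-1)^i\,2^c(h_i-h_{i-1}).\tag{8}$$

For $i\ge1$, Pascal's rule gives

$$2^j\left[\binom{j+i}i+\binom{j+i-1}{i-1}\right]=2^{j+1}\binom{j+i}i-2^j\binom{j+i-1}i .$$

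Summing over $0\le j<c$ yields

$$E(c,i)+E(c,i-1)=2^c\binom{c+i-1}i=2^c(h_i-h_{i-1}).$$

Also $2^c=1+E(c,0)$. So the right side of (8) telescopes to $1+(-1)^kE(c,k)$. ∎

We will also use the elementary estimate

$$\binom{c+k-1}k2^{c-1}\le E(c,k)<\binom{c+k-1}k2^c\qquad(c\ge1).\tag{9}$$

### A.5 Proofs of Main Theorems

**Upper bounds in Theorems 1 and 2.** We first reduce to networks whose pieces are simple. For each $\varepsilon$, define affine functions $a_i^\varepsilon$ and $f^\varepsilon$ by replacing $\mathrm{ReLU}(a_j)$ with $a_j^\varepsilon$ if $\varepsilon_j=1$, and with $0$ otherwise.

Their gradients do not depend on the biases. Their constant terms arise from the $N+1$ biases, including the output bias, by a unitriangular linear map. Hence, outside finitely many hyperplanes in the space of biases, the following holds for every $\varepsilon$: any subfamily of $a_1^\varepsilon,\dots,a_N^\varepsilon,f^\varepsilon$ with a common zero has independent gradients. Call such biases *generic*.

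Since ReLU is Lipschitz, we can move to generic biases so that the new output $\hat f$ satisfies $|\hat f-f|\le\delta$ on all of $\mathbb R^d$. Then

$$\{f\ge\delta\}\subset\{\hat f\ge0\}\subset\{f\ge-\delta\}.$$

The composite inclusion is a homology isomorphism by (2) and regularity. So no Betti number of $X^+$ decreases, and the same holds for $X^-$. By (1), no Betti number of $Z$ decreases. We may therefore assume that the biases are generic.

Each nonempty piece $P_\varepsilon=Z\cap R_\varepsilon$ is now a simple polyhedron in the hyperplane $f^\varepsilon=0$. Its rank $m$ is at most $\min(N,d-1)$. With $h=\lfloor m/2\rfloor$, Lemma 3(2) gives

$$b(M(P_\varepsilon))\le1+E(N-2h,h)\le\operatorname{cap}(N,d).$$

Lemma 3(1) gives $b_k(M(P_\varepsilon))\le U_k(N,d)$: take $j=m-k$ if $k\le m\le2k$, and $j=k$ if $m>2k$. Lemma 1 now proves both upper bounds.

A simple piece contains a point at which no wall vanishes. So at most $R$ pieces are nonempty, which proves (4).

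**Lower bound and asymptotics in Theorem 1.** Let $2k<\min(N,d)$. For $k\ge1$, apply Lemma 2 to the polytope of Lemma 4 with $n=N$. For $k=0$, apply it to a point with positive constant walls, which gives $2^N$ points. In both cases we obtain a regular boundary in $\mathbb R^{2k+1}$ with

$$b(Z)=1+E(N-2k,k),\qquad b_k(Z)=e(N-2k,k).\tag{10}$$

Adding unused inputs does not change its homology. This proves the exact formula.

By (9), $E(N-2k,k)$ is within a factor of two of

$$p_k=\binom{N-k-1}k2^{N-2k-1}.$$

The ratio

$$\frac{p_{k+1}}{p_k}=\frac{(N-2k-1)(N-2k-2)}{4(k+1)(N-k-1)}$$

is decreasing in $k$. It crosses $1$ at $k=\kappa N+O(1)$, where $\kappa=(2-\sqrt2)/4$. For such $k$, Stirling's formula gives $p_k=\Theta\big((1+\sqrt2)^N/\sqrt N\big)$. ∎

**Lower bounds in Theorem 2.** Fix $j\le k$ with $k+j\le\min(N-1,d-1)$. We need a regular boundary with $b_k\ge\beta$, where $\beta=e(N-1-k-j,j)$. For $j=k$ this follows from (10). So let $j<k$, and put $n=N-k+j\ge2j+1$.

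We first build a network $f$ with $n$ neurons on $\mathbb R^{2j+1}$ for which $X^+$ is compact and $b_j(X^+)=\beta$. Note that $f$ takes both signs near every point of a regular boundary.

- If $j=0$, use the network with $2^n$ zeros from (10). After possibly changing the sign of $f$, the set $X^+$ consists of $2^{n-1}=\beta$ bounded intervals.
- If $j\ge1$, apply Lemma 2 to the dual of a cyclic $2j$-polytope with $n$ vertices, with the additional wall $\ell_0=1$. By Lemma 4, the boundary is compact and has $b_j=2\beta$. Choose the sign of $f$ so that it is negative near infinity. Then $X^+$ is compact. Alexander duality and (2) give $b_j(X^+)=b_j(X^-)$, so both equal $\beta$ by (1).

Now put

$$g(x,y)=f(x)-\sum_{i=1}^{k-j}|y_i|.$$

This network has $N$ neurons and $k+j+1\le d$ inputs. The set $\{g\ge0\}$ is compact and deformation retracts onto $X^+$. Alexander duality gives $b_k(\{g<0\})=\beta$. By (1) and (2), the regular boundary $\{g=-\delta\}$ has $b_k\ge\beta$ for small $\delta>0$. Hence $B_k(N,d)\ge U_k(N-1,d)$.

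Next suppose that $d\ge2k+1$ and $N\ge6k$. For $1\le j\le k$, the number $c=N-k-j$ is at least $4j$. By (9),

$$E(c,j)\ge\binom{c+j-1}j2^{c-1}\ge\binom{c+j-1}{j-1}2^{c+1}>E(c+1,j-1).$$

These are integers, so $e(c,j)\ge e(c+1,j-1)$. The maximum defining $U_k(N,d)$ is therefore at $j=k$, and (10) attains it. The estimate for fixed $k$ and $d$ follows from (9). ∎

**Proof of Theorem 3.** A class region is the preimage of a convex polyhedron, so Lemma 1 applies. For $k=0$, the sum (3) is at most $2^N=e(N,0)$.

For $k\ge1$ and $T\ne\emptyset$, the reduced $(k-1)$-cycles of the full simplex on $T$ form a space of dimension $\binom{|T|-1}k$. Hence every piece satisfies

$$b_k(M(P_\varepsilon))\le\sum_{T\ne\emptyset}\binom{|T|-1}k=E(N-k,k).$$

To check the equality, count the pairs $(T,S)$ with $S\subset T\setminus\{\min T\}$ and $|S|=k$. Exactly $\binom{j+k}k2^j$ of them have $\min T=N-k-j$. This proves the upper bound.

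For every $k\ge0$, a mirrored space attains this bound if its nerve consists of all sets of size at most $k$. To obtain one, take inputs $(x,u,t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ and neurons $a_i=x_i$, and impose

$$u_i\ge0,\qquad u_i+|x_i|-t\ge0,\qquad(k+1)t-\sum_iu_i-1\ge0 .$$

Give one class the score $0$, and give $2N+1$ other classes the negatives of these expressions. The region of the first class is the mirrored space of the polyhedron obtained by replacing $|x_i|$ with variables $\ell_i\ge0$.

If $k+1$ of the $\ell_i$ vanish, then $\sum u_i\ge(k+1)t$, which is infeasible. If $|S|\le k$, then $t=1$, $u=\mathbf 1_S$ and $\ell=\mathbf 1-\mathbf 1_S$ is a feasible point whose walls in $S$ vanish. So the nerve is as required.

Finally, by (9), $e(N-k,k)$ is within a factor of two of $\binom{N-1}k2^{N-1-k}$. The maximum of this over $k$ is $\Theta(3^N/\sqrt N)$. ∎

**Proof of Corollary 1.** By (2), any class region has the homology of one with a regular boundary, computed with the same neurons. If the opposite region is empty, its total Betti number is $1$. Otherwise (1) bounds that number by $b(Z)\le\operatorname{cap}(N,d)$. So $N^*$ neurons are necessary.

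Conversely, let $f$ attain $\operatorname{cap}(N^*,d)$. The network $\delta-|f|$ has $N^*+1$ neurons. For small $\delta>0$, its class region $\{|f|\le\delta\}$ meets the same faces of the original network as $Z$. By the nerve theorem, it has the homology of $Z$. ∎

**Proof of Theorem 4.** Consider one hidden layer, and make the biases generic as above. If the direct linear term of $f$ is not in the span of the $w_i$, then $Z$ is a graph over a hyperplane and $b(Z)=1$. Otherwise, divide by the common kernel of the $w_i$. Either $f$ is a nonzero constant, or we may assume that the $w_i$ span $\mathbb R^d$ with $d\ge1$.

Every nonempty piece then has rank $m=d-1$ and contains no line. Each vertex belongs to exactly $2^m$ pieces. By Lemmas 1 and 3(3), $b(Z)$ is at most the number of vertices. The vertices lie on at most $\binom Nm$ lines cut out by the hyperplanes $a_i=0$. On each line, $f$ has at most $N+1$ affine pieces, and by genericity each has at most one zero. This proves the first claim.

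For the second claim, let $n\ge7$ and $k=\lfloor\kappa n\rfloor\ge1$. Write the dual of the cyclic $2k$-polytope with $n$ vertices as

$$Q=\{t\in\mathbb R^n_{\ge0}:Wt=y\},$$

where $W$ has $n-2k$ independent rows. The map $\Phi(x)=W|x|-y$ is one layer of $n$ neurons.

For $z$ near $0$, the polytopes $\{t\ge0:Wt=y+z\}$ have the same faces as $Q$, and their vertices depend affinely on $z$. Their barycentric subdivisions therefore trivialize $\Phi$ over a neighbourhood of $0$, with fibre $M(Q)$.

Suppose that $g$ is a network on $\mathbb R^{n-2k}$ with $\{g\ge0\}$ compact. For large $\Lambda$, the set $\{g(\Lambda\Phi)\ge0\}$ is then compact and homeomorphic to $\{g\ge0\}\times M(Q)$. By Lemma 4 and the Künneth formula, the new layer multiplies the total Betti number by

$$2+2E(n-1-2k,k)\ge(1+\sqrt2)^n/n^{O(1)}.$$

Use widths $n_{l+1}=n_l-2\lfloor\kappa n_l\rfloor=n_l/\sqrt2+O(1)$ until the width drops below $7$, and end with $1-\sum|x_i|$. There are $O(\log n_1)$ layers and $(2+\sqrt2)n_1+O(\log n_1)$ neurons. Choose $n_1$ so that this count lies between $N-O(\log N)$ and $N$. The product of the factors is at least $(1+\sqrt2)^{N-O(\log^2N)}$. By (1) and (2), a nearby regular boundary has at least the total Betti number of this region. ∎
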